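\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}

\title{The Time of Learning Rate Decay Is a Ridge Penalty\\ in Deep ReLU Networks}
\author{Claude}
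\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What does a deep network gain from each further epoch at a large learning rate, and when does it begin to lose? We answer this question for fully connected ReLU networks of any depth, trained by single-sample SGD with label noise on high-dimensional Gaussian regression data, in a scaling where the first layer moves fastest. For every learning rate below the stability threshold, we determine the trained network, and hence its testing loss, as a function of the rescaled time $\tau$ at which the learning rate is decayed. The network fits the training set for every $\tau$. On new inputs it acts as a linear estimator of ridge type. With one hidden layer the penalty is $1$ for all $\tau$. With two or more hidden layers it is of order $1+\tau$. Consequently, late decay can lower the testing loss by an arbitrarily large factor, and the best decay time grows linearly with the noise-to-signal ratio. A much later decay leaves a network that has only memorized its data, although its sharpness has decreased throughout.
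\end{abstract}

\section{INTRODUCTION}

Two runs of stochastic gradient descent (SGD) that differ only in the time of learning rate decay can end with the same training loss and different testing losses. \citet{ren2024} documented this for an image classifier. Their pictures show a valley of training minima, an isolated testing minimum near the valley, and a trajectory that travels along the valley while the learning rate is large. They asked why flatness should lead toward the testing minimum, and proposed depth as the reason. They supported the proposal with a quasistatic analysis of the model $x\mapsto\|w\|^\gamma w^\top x$, in which $\gamma$ stands for depth and a late decay yields the minimum norm interpolator.

That model has no layers and no activation function. Its gain comes from erasing the part of the initialization that the data do not see, and its predictor settles down as the decay is postponed. Three questions therefore remain for actual networks:
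\begin{itemize}[leftmargin=*]
\item How does the testing loss depend on the decay time?
\item Does depth cause this dependence?
\item Does the search for flatness stop at the testing minimum, or go past it?
\end{itemize}

We answer them for ReLU networks trained by discrete SGD with label noise, under the layerwise scaling of Section~\ref{sec:settings}. Let $X$ be the data matrix and $y$ the label vector. If the learning rate is decayed at rescaled time $\tau$, the final network fits the training data, and on a new input
\[
f(x)\approx x^\top X\,\varphi_\tau(X^\top X)\,y ,\qquad
\varphi_\tau(g)=\text{a weighted average of }\frac1{g+\lambda(u)}\text{ over }u\in[\tau,2\tau].
\]
The weights are specified exactly, and the function $\lambda$ depends only on the depth. We prove that $\lambda\equiv1$ for one hidden layer and that $\lambda(u)\asymp1+u$ for two or more. In a deep network, then, longer training regularizes more. This is the reverse of the familiar rule for early stopping, where time $t$ corresponds to penalty $1/t$ \citep{ali2019}.

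\subsection{Contribution}
\begin{itemize}[leftmargin=*]
\item We compute the predictor, the testing loss and the sharpness at every decay time and every depth (Theorem~\ref{thm:main}). The learning rate may be any fixed fraction of the stability threshold. The proof uses no diffusion approximation.
\item We show that the second hidden layer turns the decay time into a growing ridge penalty, and we find the order of growth (Theorem~\ref{thm:ridge}).
\item We show that the testing loss is minimized at a finite decay time and afterwards returns to the loss of the zero predictor. For data with a dominant signal subspace, a well-timed decay attains the order of error of least squares on that subspace. Early decay has constant error there, as does one hidden layer at any decay time (Corollary~\ref{cor:risk}).
\end{itemize}

\subsection{Related Works}

\paragraph*{Implicit Regularization.}
For small learning rates, label noise makes SGD reduce the trace of the Hessian along the minima manifold \citep{blanc2020,damian2021,li2022}. The drift in our Phase II is a finite-step form of this effect. The resulting predictor is understood for diagonal linear networks \citep{haochen2021,li2022}, and there are results for two-layer linear \citep{zhang2026} and nonlinear \citep{gatmiry2024} networks. Closest in spirit are two works on two-layer networks. \citet{takakura2024} design a label noise procedure that penalizes the degrees of freedom of a learned kernel, and \citet{huang2025} show that label noise can prevent the fitting of noise. Our networks do fit the noise, and the effect we find is absent with two layers. \citet{wen2023} construct flattest minimizers that generalize poorly. We prove that SGD passes good minimizers on its way to flatter ones that do not generalize. Our mechanism agrees with the sparse activations observed by \citet{andriushchenko2023}.

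\paragraph*{SGD Scheduling.}
\citet{li2019} separate large from small initial learning rates for a two-layer network on data with two kinds of patterns. \citet{li2026} optimize schedules under functional scaling laws. High-dimensional limits of multi-pass SGD are known for linear and multi-index models \citep{paquette2022,fan2026}. We know of no earlier formula for the testing loss of a deep nonlinear network as a function of the decay time.

\paragraph*{Self-Induced Regularization.}
In high dimension the nonlinear part of a kernel acts as a ridge \citep{elkaroui2010}. \citet{montanari2022} prove this for the tangent kernel of a two-layer network, where the ReLU gives penalty $1$. In those works the kernel is fixed, which corresponds to $\tau=0$ here. Our subject is the unbounded change of this penalty during training.

\section{MOTIVATING OBSERVATIONS}

This section is informal and is not used in the proofs.

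\subsection{Shared and Individual Parts of the Gradient}

The gradient of a network with respect to its first layer is $\beta(x)x^\top$, where $\beta(x)$ is the backpropagated vector. For nearly orthogonal unit inputs, $\ip{\beta(x_i)}{\beta(x_{i'})}$ takes one value $S$ when $i=i'$ and a smaller value $\bar S$ otherwise. The tangent kernel on the training set is then $\bar S X^\top X+(S-\bar S)I$. Only the first term transfers to new inputs, so the effective penalty is $S/\bar S-1$. Label noise reduces the sharpness $S$. Its effect on generalization depends on whether $\bar S$ falls faster than $S$.

\subsection{Intuitive Role of Depth}

Without biases, every neuron of the first layer fires on half of the inputs. Label noise shrinks the output weights of all such neurons at one rate, so $S/\bar S$ is constant for one hidden layer. Deeper neurons receive inputs with a nonzero mean, and their firing probabilities spread over $(0,1)$ (cf.\ \citealp{balduzzi2017}). A neuron that fires with small probability $p$ contributes about $p$ to $S$ and $p^2$ to $\bar S$, and its output weight decays at a rate of order $p$. At time $\tau$ the surviving neurons have $p\approx1/\tau$, which suggests $S/\bar S\approx\tau$.

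\section{A DEEP RELU MODEL}

\subsection{Model Settings}\label{sec:settings}

\paragraph{Data.}
Let $x_1,\dots,x_n\sim\cN(0,\Sigma/d)$ in $\R^d$, $\alpha^*\sim\cN(0,\Omega)$ and $\varepsilon_i\sim\cN(0,1)$ be independent, and set $y_i=\ip{\alpha^*}{x_i}+\varsigma\varepsilon_i$. The matrices $\Sigma$ and $\Omega$ commute and satisfy
\[
C_0^{-1}I\preceq\Sigma\preceq C_0I,\qquad 0\preceq\Omega\preceq C_0I,\qquad \Tr\Sigma=\Tr(\Sigma\Omega)=d .
\]
Thus $\varsigma^2\ge0$ is the noise-to-signal ratio. Put $X=(x_1,\dots,x_n)$ and $G=X^\top X$. The training and testing losses are
\[
\hat\cL(f)=\frac1n\sum_i(f(x_i)-y_i)^2,\qquad \cL(f)=\E_x\big(f(x)-\ip{\alpha^*}{x}\big)^2 .
\]
The zero predictor has expected testing loss $1$.

\paragraph{Network.}
Let $\phi(z)=\sqrt2\max(z,0)$, with $\phi'(0)=0$. The network has $H\ge1$ hidden layers of width $m$:
\[
z^1(x)=W_1x,\qquad z^l(x)=W_l\,\phi(z^{l-1}(x)),\qquad f(x)=\ip{a}{\phi(z^H(x))}.
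\]
We call $a$ the readout and also write $W_{H+1}=a^\top$. The initial entries are independent, with law $\cN(0,N^2/m)$ in $W_1$ and $\cN(0,1/m)$ elsewhere.

\paragraph{Algorithm.}
Each epoch visits every sample once, in any order chosen independently of all other randomness. A subscript $t$ on a sample refers to the one visited at step $t$. With independent $\xi_t\sim\mathrm{Unif}\{-\sigma,\sigma\}$, all layers are updated together by
\begin{equation}\label{eq:sgd}
W_l\leftarrow W_l-\eta_t\gamma_l\,\big(f(x_t)-y_t-\xi_t\big)\nabla_{W_l}f(x_t),
\end{equation}
where $\gamma_1=1$, $\gamma_2=\dots=\gamma_H=\mu/n$ and $\gamma_{H+1}=1/(\kappa n)$. We use $\eta_t=\eta_L$ for $E$ epochs and then $\eta_t=\eta_S\le\eta_L$ for $E'$ epochs. The output is the iterate at a uniformly random step of the last epoch. Its sharpness is the trace of the Gauss--Newton matrix in the metric of the algorithm,
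\[
\mathcal S(f)=\frac1n\sum_{i,l}\gamma_l\|\nabla_{W_l}f(x_i)\|_F^2 .
\]

\paragraph{Asymptotics.}
We let $n\to\infty$ with $n/d\to\rho\in(0,1)$ and, for some fixed $c_0>0$,
\begin{equation}\label{eq:regime}
n^{c_0}\le N\le\min(m,n)^{1/12},\qquad m\le n^{1/c_0},\qquad 0\le\mu\le N^{-3}.
\end{equation}
The parameters $H,C_0,\varsigma,\sigma,\kappa,\eta_L,\eta_S,E,E'$ do not depend on $n$. ``With high probability'' means with probability tending to one.

\subsection{Motivation}

For $\mu>0$, the update~\eqref{eq:sgd} is SGD with a single learning rate from a Gaussian initialization with layer-dependent variances. Indeed, replacing $W_l$ by $sW_l/\sqrt{\gamma_l}$, with $s^{H+1}=\prod_l\sqrt{\gamma_l}$, preserves $f$ and gives every layer the learning rate $s^2\eta_t$.

The initial output has size $N/\sqrt m\to0$, so there is no initial function to erase. A large $N$ keeps most neurons from switching, as in lazy training \citep{chizat2019}, and a small $\mu$ keeps the intermediate layers near their initial values. The readout and the tangent kernel, however, change by order one. Initially $\|\nabla_{W_1}f(x_i)\|_F\to1$, so the stability threshold of a step is $\eta=2$. The constant $\kappa$ separates the time needed to fit the data from the time needed to move along the minima manifold.

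\subsection{Main Results}

We follow the division of \citet{ren2024}:
\begin{enumerate}[label=\Roman*.]
\item \textbf{Fitting.} In a bounded number of epochs, the first layer reaches a stationary distribution around the minima manifold.
\item \textbf{Drift.} Over a number of epochs of order $\kappa$, these fluctuations reshape the readout.
\item \textbf{Decay.} The fluctuations disappear and leave an interpolating network.
\end{enumerate}

From now on $W_l$, $z^l(x)$ and $a_0$ denote initial values. Put
\[
D^l(x)=\diag\phi'(z^l(x)),\qquad J(x)=D^HW_HD^{H-1}\cdots W_2D^1,\qquad J_i=J(x_i).
\]
We regard $m\times d$ matrices as vectors with the Frobenius inner product. For $b\in\R^m$ let $v_i(b)=J_i^\top b\,x_i^\top$, and let $V(b)$ be the operator with columns $v_1(b),\dots,v_n(b)$. The \emph{effective dynamics} start from $U_0=0$, $b_0=a_0$ and are given by
\begin{equation}\label{eq:eff}
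\begin{aligned}
u_t&=U_tx_t,& r_t&=\ip{b_t}{J_tu_t}-y_t-\xi_t,\\
U_{t+1}&=U_t-\eta_tr_t\,v_t(b_t),\qquad& b_{t+1}&=b_t-\frac{\eta_t}{\kappa n}\,\E[r_tJ_tu_t].
\end{aligned}
\end{equation}
In the effective dynamics, $\E$ always averages over $(y,\xi)$ only. So $b_t$ does not depend on $(y,\xi)$, while $U_t$ and $r_t$ are linear in $(y,\xi)$. Lemma~\ref{lem:compare} proves that the network trained by~\eqref{eq:sgd} is asymptotically equal to $f^{\rm eff}_t(x)=\ip{b_t}{J(x)U_tx}$.

Fix $\eta_L\in(0,2)$, $\sigma>0$ and $\tau>0$. Define
\[
\hat M=\frac1n\sum_{i=1}^nJ_iJ_i^\top,\qquad a(s)=e^{-s\hat M}a_0 ,
\]
and let $\cB$ be the set of points within a small constant distance $\delta_0$ of $\{a(s):0\le s\le\tau\}$.

\subsubsection{Phase I}

\begin{lemma}\label{lem:I}
With high probability the following holds for all $b\in\cB$ and $\eta\le\eta_L$. Run the recursion for $U_t$ with $b_t\equiv b$ and $\eta_t\equiv\eta$, from a state $U$ at the start of an epoch. Let $U^\dagger$ be the projection of $U$ onto $\{U':V(b)^\top U'=y\}$, and let $\Pi$ be the projection onto $\ran V(b)$. At any step after $k$ complete epochs,
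\[
U_t=U^\dagger+Z_t'+Z_t,\qquad \|Z'_t\|\le e^{-c\eta k}\|U-U^\dagger\|,\qquad
\vartheta_-(1-e^{-c\eta k})\Pi\preceq\mathrm{Cov}(Z_t)\preceq\vartheta_+\Pi .
\]
Here $Z'_t$ depends only on $(U,y)$, $Z_t$ is linear in the new label noise, and $\vartheta_\pm$ are the largest and smallest of the numbers $\eta\sigma^2/(2-\eta\|v_i(b)\|^2)$.
\end{lemma}

The stationary covariance is thus nearly isotropic on $\ran V(b)$, even for a large step. The identity behind this is that of the over-relaxed Gibbs sampler \citep{adler1981}. The proof is in Appendix~\ref{app:I}.

\subsubsection{Phase II}

Let $\varrho_1=0$ and $\varrho_{l+1}=\frac1\pi\big(\sqrt{1-\varrho_l^2}+(\pi-\arccos\varrho_l)\varrho_l\big)$. This is the correlation at layer $l+1$ between the preactivations of two orthogonal inputs \citep{cho2009}, and it lies in $(0,1)$. Let $P_l$ be diagonal matrices, independent of each other and of the weights, with i.i.d.\ entries distributed as
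\begin{equation}\label{eq:p}
p=\Phi\big(\sqrt{\varrho_l/(1-\varrho_l)}\,Z\big),\qquad Z\sim\cN(0,1),
\end{equation}
where $\Phi$ is the normal distribution function. These entries model the firing probabilities. Starting from $M_1=I$ and $\bar M_1=I/2$, set
\begin{equation}\label{eq:M}
M_l=2P_lW_lM_{l-1}W_l^\top P_l+2P_l(I-P_l),\qquad \bar M_l=2P_lW_l\bar M_{l-1}W_l^\top P_l .
\end{equation}
With $\tr=\frac1m\Tr$, define
\begin{equation}\label{eq:S}
S(u)=\lim_{m\to\infty}\tr(M_He^{-uM_H}),\qquad \bar S(u)=\lim_{m\to\infty}\tr(\bar M_He^{-uM_H}),\qquad \lambda(u)=\frac{S(u)}{\bar S(u)}-1 .
\end{equation}
These limits in probability are deterministic and depend only on $H$. The functions $S$, $\bar S$ and $S-\bar S$ are smooth, positive and nonincreasing, and $S$ decreases strictly from $1$ to $0$ (Appendix~\ref{app:init}). We measure time through
\begin{equation}\label{eq:clock}
\Theta(s)=\int_0^s\frac{2-\eta_LS(2s')}{\eta_L^2\sigma^2}\,\rd s',\qquad \tau_k=\Theta^{-1}(k/\kappa),\qquad E=\lfloor\kappa\,\Theta(\tau)\rfloor .
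\end{equation}
``Decay at time $\tau$'' means decay after this number $E$ of epochs.

\begin{lemma}\label{lem:II}
For every $\varepsilon>0$ and all sufficiently large $\kappa$, with high probability $\|b_{kn}-a(\tau_k)\|\le\varepsilon$ for all $k\le E$.
\end{lemma}

The next theorem describes what this drift does to the penalty.

\begin{theorem}\label{thm:ridge}
If $H=1$, then $\lambda\equiv1$. If $H\ge2$, there are constants $c_H,C_H>0$ such that
\[
c_H(1+u)\le\lambda(u)\le C_H(1+u)\qquad\text{for all }u\ge0 .
\]
Moreover, $\lambda(0)=\prod_{l=1}^H(1-\pi^{-1}\arccos\varrho_l)^{-1}-1$, and $\lambda'(0)>0$ when $H\ge2$.
\end{theorem}

Both statements are proved in Appendix~\ref{app:II}.

\subsubsection{Phase III}

As the readout drifts, the first layer keeps refitting the data. For $g\ge0$ put $k_g=\bar S\cdot(g+\lambda)=g\bar S+S-\bar S$, and let $\omega_g$ be the measure on $[0,\infty)$ that solves
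\begin{equation}\label{eq:volterra}
\int_{[0,s]}k_g(s+s')\,\omega_g(\rd s')=1\qquad\text{for all }s\ge0 .
\end{equation}
It consists of an atom $1/k_g(0)$ at zero and a continuous density $w$. Differentiation gives
\[
k_g(2s)w(s)=-\frac{k_g'(s)}{k_g(0)}-\int_0^sk_g'(s+s')w(s')\,\rd s' .
\]
This Volterra equation has a unique solution, and its Neumann series is nonnegative because $k_g'\le0$. Define
\[
\varphi_\tau(g)=\int_{[0,\tau]}\bar S(\tau+s)\,\omega_g(\rd s),\qquad \hat\alpha_\tau=X\varphi_\tau(G)y,\qquad
\cR(\tau)=\E\big[\cL(\ip{\hat\alpha_\tau}{\cdot})\,\big|\,X\big].
\]
By~\eqref{eq:volterra}, $\pi_{\tau,g}(\rd s)=k_g(\tau+s)\omega_g(\rd s)$ is a probability measure on $[0,\tau]$, and
\begin{equation}\label{eq:avg}
\varphi_\tau(g)=\int\frac{\pi_{\tau,g}(\rd s)}{g+\lambda(\tau+s)} .
\end{equation}
So in every eigendirection of $G$, the estimator $\hat\alpha_\tau$ is ridge regression with a penalty in $\lambda([\tau,2\tau])$.

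\begin{theorem}\label{thm:main}
Fix $H\ge1$, $\eta_L\in(0,2)$ and $\sigma,\tau,\delta>0$. There is $c_\delta>0$ such that, whenever $\eta_S\le c_\delta$ and $\eta_SE'\ge1/c_\delta$, the following holds for every sufficiently large constant $\kappa$. With high probability, the network $f$ produced by~\eqref{eq:sgd} with decay at time $\tau$ satisfies
\[
\hat\cL(f)\le\delta,\qquad \E_x\big(f(x)-\ip{\hat\alpha_\tau}{x}\big)^2\le\delta,\qquad
|\cL(f)-\cR(\tau)|\le\delta,\qquad |\mathcal S(f)-S(2\tau)|\le\delta .
\]
\end{theorem}

\begin{corollary}\label{cor:risk}
If $H=1$, then $\cR$ does not depend on $\tau$. If $H\ge2$, the following hold with high probability.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item There are constants $c,C>0$, depending only on $H,C_0,\rho$, such that for all $\tau\ge0$
\[
\cR(\tau)=1-\frac{A(\tau)}{1+\tau}+\frac{(1+\varsigma^2)B(\tau)}{(1+\tau)^2},\qquad A(\tau),B(\tau)\in[c,C].
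\]
Hence $\cR(\tau)\to1$ as $\tau\to\infty$, the minimum of $\cR$ is less than $1$, and every minimizer satisfies $1+\tau^*\asymp1+\varsigma^2$.
\item If $\Sigma=\Omega=I$, then $\cR'(0)$ has the sign of $\lambda(0)-\varsigma^2$.
\item Let $\Pi_1$ be a projection of rank $\theta d$, where $\theta$ is sufficiently small in terms of $\rho$. Take $\Sigma=\frac{\Pi_1}{2\theta}+\frac{I-\Pi_1}{2(1-\theta)}$ and $\Omega=2\Pi_1$. With constants depending only on $H$ and $\rho$,
\[
\cR(\tau)\ge c\varsigma^2\ \text{ for }\tau\le1,\qquad \cR(\theta^{-1/2})\le C(1+\varsigma^2)\,\theta,\qquad \lim_{\tau\to\infty}\cR(\tau)=1 .
\]
On the same data, $H=1$ gives $\cR(\tau)\ge c\varsigma^2$ for all $\tau$.
\end{enumerate}
\end{corollary}

\begin{remark}
\leavevmode
\begin{itemize}[leftmargin=*]
\item One choice of $\eta_S,E',\kappa$ serves any finite set of decay times. Part (c) therefore compares runs that differ only in $E$, and all of them have training loss at most $\delta$.
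\item For any fixed $\varsigma>0$, the gain in (c) is a factor of order at least $1/\theta$. The error $\theta\asymp\operatorname{rank}(\Pi_1)/n$ is the order attained by least squares when the signal subspace is known.
\item The sharpness $S(2\tau)$ decreases strictly for all $\tau$, while $\cR$ has its minimum at a finite time. Flatness leads the trajectory to the best testing loss on its path and then beyond it.
\end{itemize}
\end{remark}

The proofs are in Appendix~\ref{app:III}.

\section{DISCUSSIONS}

In this model, depth does cause the dependence on the decay time, as \citet{ren2024} proposed. The mechanism is different from minimum norm selection. The plateau removes the shared part of the gradients faster than their individual parts, and the network follows a regularization path while staying near the minima manifold.

The result has limitations. It uses injected label noise, Gaussian inputs and a linear target. Under~\eqref{eq:regime} the intermediate layers and the activation patterns barely move, so feature learning in those layers is not covered. The comparison between depths concerns networks without biases, and we expect that random biases would spread the firing probabilities already in the first layer. The constant $\kappa$ is chosen after $\tau$, so we do not describe infinite training time for a fixed network. Finally, we have not proved that $\lambda$ is monotone or that $\cR$ has only one local minimum.

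\appendix

\section{ESTIMATES AT INITIALIZATION}\label{app:init}

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $Y\prec Y'$ if $Y\le n^\epsilon Y'$ w.o.p.\ for every $\epsilon>0$. Both notions survive polynomially many union bounds. Until Appendix~\ref{app:compare}, constants $c,C$ without subscripts may depend on $H,C_0,\rho,\varsigma,\sigma,\eta_L,\tau$, but not on $\kappa,\eta_S,E',n$.

Besides standard Gaussian concentration and singular value bounds \citep{vershynin2018}, we use the following facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Asymptotic freeness} \citep[Chapter 4]{mingo2017}. Take independent $m\times m$ matrices with i.i.d.\ $\cN(0,1/m)$ entries, and bounded deterministic diagonal matrices whose joint empirical law converges. The expected normalized trace of a fixed polynomial in these matrices and their transposes converges to a limit determined by that law. By Gaussian concentration, the trace is w.o.p.\ within $o(1)$ of its mean.
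\item \emph{Schur's inequalities} \citep[Chapter 5]{horn1991}. If $A,B\succeq0$, then $A\circ B\succeq\lambda_{\min}(A)\min_iB_{ii}\,I$. For any $A$ and any vectors $p_i,q_i$, we have $\|A\circ(\ip{p_i}{q_{i'}})\|\le\|A\|\max\|p_i\|\max\|q_i\|$.
\item \emph{Hanson--Wright with a net.} Let $W$ be as in (F1), let $\cI$ be a set of indices, and let $R$ be independent of the rows of $W$ in $\cI$. With high probability, all unit vectors $v$ supported on $\cI$ satisfy $\big|\|RW^\top v\|^2-\tr R^\top R\big|\le C\|R\|^2(\sqrt{|\cI|/m}+o(1))$.
\item \emph{Hypercontractivity.} Let $\zeta$ have independent standard Gaussian or Rademacher entries. The norm of a vector-valued polynomial of degree at most two in $\zeta$ is $\prec$ its $L^2$ norm. Also $\mathrm{Var}(\zeta^\top A\zeta)\le2\|A\|_F^2$.
\end{enumerate}

The matrices in~\eqref{eq:M} have bounded norms w.o.p., so (F1) and the exponential series give the limits~\eqref{eq:S} and their smoothness. For $p$ as in~\eqref{eq:p}, we have $\E p=1/2$ and
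\[
q_l:=2\E p^2=1-\pi^{-1}\arccos\varrho_l\in(0,1).
\]
By induction, $M_l\succeq\bar M_l\succeq0$, $\tr M_l\to1$ and $\tr\bar M_l\to q_1\cdots q_l$. This gives the properties stated after~\eqref{eq:S} and the value of $\lambda(0)$.

Let $x_{n+1}$ be an independent test input. Let $T=n(E+E')$, and let $\sG$ be the $T\times T$ matrix with entries $\sG_{tt'}=\ip{x_t}{x_{t'}}\mathbf 1_{t'<t}$.

\begin{lemma}\label{lem:init}
The following hold w.o.p., for all $i,i'\le n+1$ and $l\le H$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $cI\preceq G\preceq CI$, $\ip{x_i}{x_{i'}}=\delta_{ii'}+o(1)$ and $\|z^l(x_i)\|=(1+o(1))N$. In operator norm, $\|W_1\|\le CN(1+\sqrt{d/m})$, and all other layers have norm at most $3$.
\item A perturbation of $z^l(x_i)$ of norm at most $N^{1/4}$ changes at most $CmN^{-1/2}$ signs.
\item If $\cI$ is an interval of steps within one epoch, then $\|\sG_{\cI\cI}\|\le C\sqrt{|\cI|/n}+o(1)$. Also $\|\sG\|\le C(E+E')$.
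\item Uniformly in $s,s'\in[0,\tau]$,
\[
\ip{J_i^\top a(s)}{J_{i'}^\top a(s')}=o(1)+\begin{cases}S(s+s'),&i=i',\\ \bar S(s+s'),&i\ne i'.\end{cases}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is standard. Given the previous layer, $z^l(x_i)$ has i.i.d.\ centered Gaussian entries of variance $(1+o(1))N^2/m$. So at most $CmN^{-1/2}$ of them have modulus below $\sqrt{N/m}$. A perturbation of norm $N^{1/4}$ changes the sign of at most $mN^{-1/2}$ of the others. This proves (b).

For (c), split the triangle $\sG_{\cI\cI}$ dyadically. Level $j$ consists of blocks $X_A^\top X_{A'}$ that share no rows or columns, where $A$ and $A'$ are disjoint sets of at most $2^{-j}|\cI|+1$ samples. Conditioning on $X_A$ bounds each block by $C(\sqrt{2^{-j}|\cI|}+\log n)/\sqrt d$. Now sum over the $O(\log n)$ levels. The blocks of $\sG$ between different epochs are zero or permuted copies of $G$.

For (d), the Hanson--Wright inequality for $a_0$ and a grid in $(s,s')$ reduce the claim to the convergence of $\tr(e^{-u\hat M}J_iJ_{i'}^\top)$. By the exponential series it suffices to treat $\tr(\hat M^kJ_iJ_{i'}^\top)$ for fixed $k$. Up to $O(1/n)$, this is an average of
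\begin{equation}\label{eq:word}
\tr\big(J_{i_1}J_{i_1}^\top\cdots J_{i_k}J_{i_k}^\top J_iJ_{i'}^\top\big)
\end{equation}
over distinct $i_1,\dots,i_k\notin\{i,i'\}$.

Fix these inputs. Given layer $l-1$, their preactivations at the $m$ neurons of layer $l$ are i.i.d.\ Gaussian vectors. By induction on $l$, the covariance is $\frac{N^2}m\big((1-\varrho_l)I+\varrho_l\mathbf 1\mathbf 1^\top+o(1)\big)$. Hence the joint empirical law of the signs is w.o.p.\ within $o(1)$ of the following law: independently for each layer, draw $p$ from~\eqref{eq:p}, and let each input fire independently with probability $p$.

We decouple the signs from the weights by Gaussian conditioning, as in \citet{yang2020}. For $l\ge2$, resample $W_l$ on the span of the vectors $\phi(z^{l-1})$ of the chosen inputs. The new matrices are Gaussian and independent of all these preactivations. They differ from the old ones by rank at most $k+2$, so~\eqref{eq:word} changes by $O(1/m)$.

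By (F1), we may therefore compute the limit with signs drawn from the law above, independently of the weights, and we may take expectations. Given $(P_l,W_l)_l$, the Jacobians are now i.i.d., and $(\E J)(\E J)^\top=\bar M_H$. Moreover,
\[
\E[D^lAD^l]=2P_lAP_l+2P_l(I-P_l)\diag(A),
\]
and the diagonal entries of $W_lM_{l-1}W_l^\top$ are uniformly $1+o(1)$. So $\E JJ^\top=M_H+o(1)$ in operator norm. The limit of~\eqref{eq:word} is thus $\lim\tr M_H^{k+1}$ if $i=i'$, and $\lim\tr M_H^k\bar M_H$ otherwise.
\end{proof}

We work on this event from now on. In particular, $\mathrm{Cov}(y\mid X)\preceq CI$.

\section{MISSING PROOFS FOR PHASE I}\label{app:I}

Consider one epoch of the recursion for $U_t$, with learning rate $\eta\le\eta_L$, in which sample $i$ is processed with a readout $b^i\in\cB$. Let $V$ have columns $v_i(b^i)$, and put $K=V^\top V$.

\begin{lemma}\label{lem:epoch}
If $\delta_0$ is small enough, then:
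\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $cI\preceq K\preceq CI$ and $\eta K_{ii}\le2-c$.
\item Let $U$ be the initial state. The linear maps from $(U,y+\xi)$ to the sequence $(r_t)$, to the sequence $(u_t)$, and to each state $U_t$ have norm at most $C$. These maps and $V$ are $C$-Lipschitz in $(b^i)$ for the norm $\max_i\|b^i\|$.
\item If $y=\xi=0$, no step increases the norm of the state, and the epoch contracts $\ran V$ by a factor $e^{-c\eta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $K=G\circ(\ip{J_i^\top b^i}{J_{i'}^\top b^{i'}})$. By Lemma~\ref{lem:init}(d), $\|J_i^\top b^i\|^2$ lies within $C\delta_0+o(1)$ of $[S(2\tau),1]$. Since $\eta_L<2$, (F2) gives (a).

List the samples in the order visited, and let $K_<$ be the strictly lower triangular part of $K$. Then
\begin{equation}\label{eq:GS}
(I+\eta K_<)\,r=V^\top U-y-\xi,\qquad u_t=Ux_t-\eta\sum_{t'}\sG_{tt'}\,r_{t'}J_{t'}^\top b_{t'},
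\end{equation}
where $t'$ ranges over the epoch. By (F2) and Lemma~\ref{lem:init}(c), both $V$ and $K_<$ are bounded and Lipschitz in $(b^i)$. The symmetric part of $I+\eta K_<$ is $I+\frac\eta2(K-\diag K)\succeq cI$. Its inverse is therefore bounded, and it is Lipschitz by the resolvent identity. This gives (b).

If $y=\xi=0$, the step at sample $i$ lowers the squared norm by $\eta(2-\eta K_{ii})r_t^2$. For $U\in\ran V$, equation~\eqref{eq:GS} gives $\|r\|\ge c\|V^\top U\|\ge c\|U\|$. This gives (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:I}]
The point $U^\dagger$ is fixed by the noiseless steps, and $U-U^\dagger\in\ran V(b)$. Let $Z_t'$ be the noiseless evolution of $U-U^\dagger$. Its bound is Lemma~\ref{lem:epoch}(c).

At a sample with $v=v_i(b)$, the covariance of the remainder is updated by the order-preserving map
\[
\mathcal F(\Gamma)=(I-\eta vv^\top)\Gamma(I-\eta vv^\top)+\eta^2\sigma^2vv^\top .
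\]
For any scalar $\vartheta$,
\[
\mathcal F(\vartheta\Pi)=\vartheta\Pi+\eta\big(\eta\sigma^2-\vartheta(2-\eta\|v\|^2)\big)vv^\top .
\]
Hence the solution started at $0$ stays below $\vartheta_+\Pi$, and the solution started at $\vartheta_-\Pi$ stays above $\vartheta_-\Pi$. By Lemma~\ref{lem:epoch}(c), they differ by at most $\vartheta_-e^{-c\eta k}\Pi$.
\end{proof}

\section{MISSING PROOFS FOR PHASE II}\label{app:II}

\subsection{Proof of Lemma~\ref{lem:II}}\label{app:drift}

For a random vector $Z$ write $|Z|=(\E\|Z\|^2/n)^{1/2}$. Put
\[
U_{(k)}=U_{kn},\qquad b_{(k)}=b_{kn},\qquad \Delta_k=\|b_{(k)}-a(\tau_k)\|,\qquad \vartheta_k=\frac{\eta_L\sigma^2}{2-\eta_LS(2\tau_k)} .
\]
We will choose a constant $\Lambda$, then an integer $B$, and then $\kappa$. Below,
\[
\varepsilon=C_\Lambda e^{-cB}+C_{\Lambda,B}/\kappa+o(1),
\]
which is as small as we wish under this order of choices. We prove by induction that $|U_{(k)}|\le\Lambda$ and $\Delta_k\le\delta_0/2$. Assume this up to an index $k<E$.

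\paragraph{Step 1: the readout is slow.}
As long as $b_t\in\cB$, Lemma~\ref{lem:epoch}(b) and Cauchy--Schwarz bound the total variation of $b_t$ in any epoch $j\le k$ by $C_\Lambda/\kappa$. The bound applies to incomplete epochs too, since later readouts do not affect earlier steps. For large $\kappa$, it follows that $b_t\in\cB$ throughout epoch $k$. It also gives $\Delta_j\le\varepsilon$ for $j\le\min(B,k+1)$.

\paragraph{Step 2: the drift.}
Let $k\ge B$. Restart the recursion for $U_t$ at epoch $k-B$, with the same noise and with the readout frozen at $b=b_{(k)}$. By Step 1 and Lemma~\ref{lem:epoch}(b), this changes the sequences $(r_t)$ and $(u_t)$ of epoch $k$ by at most $C_{\Lambda,B}/\kappa$ in the norm $|\cdot|$.

For the frozen recursion, use the decomposition of Lemma~\ref{lem:I} and write $v_t=v_t(b)$. The three objects $\xi_t$, $Z_t$ and $(U^\dagger,Z'_t)$ are independent, and the first two are centered. So
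\[
\E[r_tu_t]=\big(\mathrm{Cov}(Z_t)\,v_t\big)x_t+\E\big[\ip{v_t}{Z_t'}\,(U^\dagger+Z_t')x_t\big].
\]
By Lemma~\ref{lem:epoch}(b), the norm of the last term, averaged over the epoch, is at most $C_\Lambda e^{-cB}$. By Lemma~\ref{lem:init}(d), $\|v_i(b)\|^2=S(2\tau_k)+O(\Delta_k)+o(1)$ for all $i$. Therefore $\|\mathrm{Cov}(Z_t)-\vartheta_k\Pi\|\le C(\Delta_k+\varepsilon)$. Since $v_tx_t=\|x_t\|^2J_t^\top b$, the original recursion satisfies
\begin{equation}\label{eq:drift}
\frac1n\sum_{t\text{ in epoch }k}\big\|\E[r_tJ_tu_t]-\vartheta_kJ_tJ_t^\top b_{(k)}\big\|\le C(\Delta_k+\varepsilon).
\end{equation}

By~\eqref{eq:clock}, $\tau_{k+1}-\tau_k=\eta_L\vartheta_k/\kappa+O(\kappa^{-2})$. Thus~\eqref{eq:drift} makes the epoch an approximate Euler step for $\dot a=-\hat Ma$, and
\[
\Delta_{k+1}\le(1+C/\kappa)\Delta_k+C\varepsilon/\kappa .
\]
As $E\le C\kappa$, we get $\Delta_{k+1}\le C\varepsilon$. Inequality~\eqref{eq:drift} also bounds the variation of $b_t$ in each epoch $j\ge B$ by $C/\kappa$, with $C$ independent of $\Lambda$.

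\paragraph{Step 3: the first layer stays bounded.}
Let $V_j$ be the operator of Lemma~\ref{lem:epoch} for epoch $j$. Put $\nu_j=\|V_{j+1}-V_j\|$ for $j<k$, and $\nu=\max\nu_j$. By Steps 1 and 2, $\nu\le C_\Lambda/\kappa$ and, for large $\kappa$, $\sum\nu_j\le C$.

First run the recursion without noise from an epoch $j_0$. Let $\bar U_j$ be the projection of the state $U_{(j)}$ onto $\{U:V_j^\top U=y\}$. Put $A_j=\|\bar U_j\|$ and $d_j=\|U_{(j)}-\bar U_j\|$. By Lemma~\ref{lem:epoch}(c), $U_{(j+1)}=\bar U_j+Z$ with $Z\in\ran V_j$ and $\|Z\|\le e^{-c}d_j$. By Lemma~\ref{lem:epoch}(a), $\bar U_j$ is within $C\nu_jA_j$ of $\{U:V_{j+1}^\top U=y\}$, and $Z$ is within $C\nu_jd_j$ of $\ran V_{j+1}$. Hence
\[
d_{j+1}\le e^{-c}d_j+C\nu_jA_j,\qquad A_{j+1}\le A_j+C\nu_j(A_j+d_j).
\]
For a large constant $C'$, the quantity $A_j+C'\nu d_j$ grows by a factor of at most $1+C\nu_j$ per epoch. It follows that
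\begin{equation}\label{eq:adiabatic}
\begin{gathered}
A_j\le C(A_{j_0}+\nu d_{j_0}),\qquad d_j\le e^{-c(j-j_0)}d_{j_0}+C\nu(A_{j_0}+d_{j_0}),\\
\sum_jd_j\le C(A_{j_0}+d_{j_0}).
\end{gathered}
\end{equation}

Now split $U_t=U_t^y+U_t^\xi$ into its parts linear in $y$ and in $\xi$. For $U^y$ we have $A_0=d_0\le C\|y\|$, so $|U^y_{(k+1)}|\le C$. The noise of epoch $j$ leaves, at the end of that epoch, a state in $\ran V_j$ of size at most $C$ in $|\cdot|$. For this state, taken with $y=0$, we have $|A_{j+1}|\le C\nu$ and $|d_{j+1}|\le C$. The contributions of different epochs are independent and centered. So~\eqref{eq:adiabatic} gives
\begin{equation}\label{eq:noisepart}
|U^\xi_{(k+1)}|^2\le C\sum_{j\le k}(e^{-c(k-j)}+\nu)^2\le C+C_\Lambda/\kappa,\qquad |\bar U^\xi_k|^2\le CE\nu^2\le C_\Lambda/\kappa .
\end{equation}
For large $\kappa$, therefore, $|U_{(k+1)}|$ is bounded by a constant independent of $\Lambda$ and $B$. We take $\Lambda$ to be that constant. This closes the induction and proves $\max_{k\le E}\Delta_k\le C\varepsilon$. \qed

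\subsection{Proof of Theorem~\ref{thm:ridge}}

For $H=1$ we have $S(u)=e^{-u}=2\bar S(u)$. Let $H\ge2$. Constants in this proof depend only on $H$, and matrix inequalities hold with high probability. Drop the index $H$, write $M'=M_{H-1}$ and $\bar M'=\bar M_{H-1}$, and set
\[
A=WM'W^\top,\qquad Y=A+P^{-1}-I,\qquad F=PY=PA+I-P .
\]
Then $M=2FP$. Let $p_j$ be the diagonal entries of $P$.

\paragraph{Step 1: $F$ has a bounded inverse.}
Let $\cI=\{j:p_j>1-\delta\}$. For a small constant $\delta$, (F3) and $\tr M'\to1$ give $\|A^{1/2}v\|\ge\|v\|/2$ for all $v$ supported on $\cI$. For a general $v$,
\[
\|v_{\cI^c}\|^2\le\delta^{-1}\ip{v}{Yv},\qquad \tfrac12\|v_\cI\|\le\|A^{1/2}v\|+C\|v_{\cI^c}\| .
\]
Hence $Y\succeq cI$. Since $P^{-1}=Y+I-A$, the matrix $F^{-1}=I+Y^{-1}(I-A)$ is bounded. Consequently
\begin{equation}\label{eq:MP}
\|Mv\|\asymp\|Pv\|\qquad\text{for all }v .
\end{equation}

\paragraph{Step 2: the bottom of the spectrum.}
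By~\eqref{eq:MP} and the min-max principle, the ordered eigenvalues of $M$ are within constant factors of the ordered $p_j$. The distribution function of $p$ is $\Psi(x)=\Phi(\sqrt\beta\,\Phi^{-1}(x))$, with $\beta=(1-\varrho_H)/\varrho_H>0$. The Gaussian tail formula gives
\[
\Psi(x)\sim\mathrm{const}\cdot x^\beta(\log1/x)^{(\beta-1)/2}\qquad(x\to0),
\]
so $\Psi$ is regularly varying with index $\beta$. Karamata's theorem \citep[Section 1.7]{bingham1987} yields $\E[p^ke^{-up}]\sim\beta\,\Gamma(k+\beta)u^{-k}\Psi(1/u)$ as $u\to\infty$. Thus, for fixed $k\ge1$,
\begin{equation}\label{eq:mk}
S_k(u):=\lim\tr(M^ke^{-uM})\asymp u^{-k}\Psi(1/u)\qquad(u\ge1).
\end{equation}

\paragraph{Step 3: comparison of $\bar M$ with $M^2$.}
Let $\cT=\bar M'^{1/2}W^\top F^{-1}$. Then $\ip{v}{\bar Mv}=\frac12\|\cT Mv\|^2$, so $\bar M\preceq CM^2$.

For the converse, take a new small constant $\delta$ and let $\cI=\{j:p_j<\delta\}$. We claim that $\|\cT v\|\ge c\|v\|$ for $v$ supported on $\cI$. Let $F_0$ be obtained from $F$ by replacing $p_j$ with $0$ for $j\in\cI$. By Step 1, $\|F_0^{-1}-F^{-1}\|\le C\delta$. Let $W_c$ consist of the rows of $W$ outside $\cI$, and let $O=\diag(p_j/(1-p_j))_{j\notin\cI}$. The vector $w=F_0^{-1}v$ satisfies $w_\cI=v_\cI$ and $w_{\cI^c}=-OW_cM'W^\top w$. Hence $W^\top w=RW^\top v$, where by the Woodbury identity
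\[
R=(I+W_c^\top OW_cM')^{-1}=I-W_c^\top(Y_{\cI^c\cI^c})^{-1}W_cM' .
\]
Given $P$, the matrix $R$ is independent of the rows in $\cI$. The second expression shows $\|R\|\le C$, uniformly in $\delta$.

Choose $\delta'$, independently of $\delta$, so that the number $k'$ of indices with $p_j>1-\delta'$ satisfies $\|\bar M'\|k'/m\le\frac12\tr\bar M'$. The matrix $R^{-1}$ is the sum of a matrix of norm at most $C/\delta'$ and a matrix of rank at most $k'$. So all but $k'$ singular values of $R$ are at least $c\delta'$, and
\[
\tr(R^\top\bar M'R)\ge c\delta'^2\tr\bar M'\ge c ,
\]
again uniformly in $\delta$. Apply (F3) to $\bar M'^{1/2}R$ and take $\delta$ small. This proves the claim.

For a general $v$, equation~\eqref{eq:MP} gives $\|v_{\cI^c}\|\le\|Pv\|/\delta\le C\|Mv\|$. By the claim, $\|v\|\le C\|\cT v\|+C\|Mv\|$. Replacing $v$ by $Mv$, we obtain
\[
c\bar M\preceq M^2\preceq C(\bar M+M^4).
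\]
Thus $cS_2-S_4\le\bar S\le CS_2$. Since $S=S_1$, equation~\eqref{eq:mk} gives $S(u)/\bar S(u)\asymp u$ for large $u$. On bounded intervals $\lambda$ is continuous and positive. This proves $\lambda(u)\asymp1+u$.

\paragraph{Step 4: the derivative at zero.}
Let $\mathsf x_l=\lim\tr(M_l\bar M_l)/\tr\bar M_l$ and $\mathsf y_l=\lim\tr M_l^2$. The derivative of $\log(1+\lambda)$ at zero is $\mathsf x_H-\mathsf y_H$. For bounded symmetric $D,B,B'$ independent of $W$, Wick's formula and concentration give
\[
\tr(DWBW^\top DWB'W^\top)=(\tr D)^2\tr(BB')+\tr(D^2)\tr B\,\tr B'+o(1).
\]
With $D=2P_l^2$, this yields
\[
\mathsf x_l=q_l\mathsf x_{l-1}+4\E p^3/q_l,\qquad \mathsf y_l=q_l^2\mathsf y_{l-1}+2q_l,\qquad \mathsf x_1=\mathsf y_1=1 .
\]
By Cauchy--Schwarz, $\E p^3\ge(\E p^2)^2/\E p=q_l^2/2$. Since $0<q_l<1$, induction gives $\mathsf x_l>\mathsf y_l$ for $l\ge2$. \qed

\section{MISSING PROOFS FOR PHASE III}\label{app:III}

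\subsection{The Final State of the Effective Dynamics}

We keep the notation of Appendix~\ref{app:drift}.

\begin{lemma}\label{lem:final}
Let $\varepsilon'=C(\varepsilon+\sqrt{\eta_S}+e^{-c\eta_SE'})+C_{E'}\kappa^{-1/2}$. For large $\kappa$, with high probability, $b_t\in\cB$ during the whole run, and every step $t$ of the last epoch satisfies
\[
\|b_t-a(\tau)\|\le\varepsilon',\qquad \E\hat\cL(f^{\rm eff}_t)\le\varepsilon'^2,\qquad \E\,\E_x\big(f^{\rm eff}_t(x)-\ip{\hat\alpha_\tau}{x}\big)^2\le\varepsilon'^2 .
\]
\end{lemma}

\begin{proof}
Errors in random vectors are measured in $|\cdot|$. Put $V^s=V(a(s))$ and $K(s,s')=(V^s)^\top V^{s'}$. These operators have bounded derivatives, and $K(s,s)\succeq cI$. By Lemma~\ref{lem:init}(d) and $\|G\|_F^2\le Cn$,
\[
\|K(s,s')-k_G(s+s')\|_F=o(\sqrt n),
\]
where $k_G=\bar S\,G+(S-\bar S)I$. Define the $\R^n$-valued measure $\psi^\circ(\rd s)=\omega_G(\rd s)y$ by functional calculus. Since $\mathrm{Cov}(y)\preceq CI$, equation~\eqref{eq:volterra} gives
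\begin{equation}\label{eq:v1}
\int_{[0,s]}K(s,s')\psi^\circ(\rd s')=y+o(1)\qquad(0\le s\le\tau).
\end{equation}

We show that $U^y$ solves the same equation approximately. Write $U^y_{(k+1)}=\sum_{j\le k}V_j\psi_j$, where $\psi_j$ is $-\eta_L$ times the residual vector of the noiseless recursion in epoch $j$. Then $\|\psi_j\|\le Cd_j$. By~\eqref{eq:adiabatic},
\[
\sum_j|\psi_j|\le C,\qquad |V_k^\top U^y_{(k+1)}-y|\le C(e^{-ck}+\varepsilon).
\]
Also $\|V_j-V^{\tau_j}\|\le C\varepsilon$. Let $\psi$ be the measure with mass $\psi_j$ at $\tau_j$ for $j<E$, and let $k(s)=\max\{j<E:\tau_j\le s\}$. Then
\begin{equation}\label{eq:v2}
\int_{[0,s]}K(s,s')\psi(\rd s')=y+O(\varepsilon+e^{-ck(s)}).
\end{equation}

Put $\Xi(s)=(\psi-\psi^\circ)([0,s])$. Subtract~\eqref{eq:v1} from~\eqref{eq:v2} and integrate by parts:
\[
K(s,s)\Xi(s)-\int_0^s\partial_{s'}K(s,s')\Xi(s')\,\rd s'=O(\varepsilon+e^{-ck(s)}).
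\]
Since $\int_0^\tau e^{-ck(s)}\rd s\le C/\kappa$, Gr\"onwall's inequality gives $|\Xi(s)|\le C(\varepsilon+e^{-ck(s)})$. A second integration by parts gives
\[
|U^y_{(E)}-U^\circ|\le C\varepsilon,\qquad\text{where } U^\circ=\int_{[0,\tau]}V^s\psi^\circ(\rd s).
\]

Now consider the last $E'$ epochs. By Lemma~\ref{lem:epoch}(b), applied one epoch at a time, $|U_t|\le C_{E'}$ and $b_t$ moves by at most $C_{E'}/\kappa$. So $b_t$ stays in $\cB$, and freezing it at $b_{(E)}$ changes $U_t$ by at most $C_{E'}/\kappa$. Set $V_E=V(b_{(E)})$, so that~\eqref{eq:adiabatic} and~\eqref{eq:noisepart} extend to the index $E$. By Lemma~\ref{lem:I}, the frozen state in the last epoch is within $C(\sqrt{\eta_S}+e^{-c\eta_SE'})$ of $\bar U^y_E+\bar U^\xi_E$. Here $|\bar U^y_E-U^y_{(E)}|\le C\varepsilon$ and $|\bar U^\xi_E|\le C\kappa^{-1/2}$. Hence $|U_t-U^\circ|=O(\varepsilon')$. Equation~\eqref{eq:v1} at $s=\tau$ now bounds the training loss.

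For any $U$ and $b$, we have $\E_x\ip{b}{J(x)Ux}^2\le C\|b\|^2\|U\|^2/n$. So, up to $O(\varepsilon')$ in mean square, $f_t^{\rm eff}(x)$ equals
\[
\ip{a(\tau)}{J(x)U^\circ x}=\sum_i\ip{x}{x_i}\int_{[0,\tau]}\ip{J(x)^\top a(\tau)}{J_i^\top a(s)}\,\psi_i^\circ(\rd s).
\]
Replacing the inner product under the integral by $\bar S(\tau+s)$ gives exactly $\ip{\hat\alpha_\tau}{x}$. The atom and the density of $\psi^\circ$ have bounded covariances, and $\sum_i\ip{x}{x_i}^2\le C\|x\|^2$. By Lemma~\ref{lem:init}(d) with $x=x_{n+1}$, the replacement costs $o(1)$ in mean square. Enlarging the constants in $\varepsilon'$ finishes the proof.
\end{proof}

\subsection{Comparison with SGD}\label{app:compare}

In this subsection $\kappa,\eta_S,E'$ are fixed, and constants may depend on them. Thus $T\le Cn$ and $\|\sG\|\le C$. Write $(y,\xi)$ as a bounded linear image of a vector $\zeta$ as in (F4), of dimension $n+T$. By Lemma~\ref{lem:epoch}(b), each $U_t$ and the whole sequences $(r_t)$ and $(u_t)$ are bounded linear images of $\zeta$. In particular, $|r_t|\prec1$, where bars now denote absolute value, and $\sum_tr_t^2\le Cn$ w.o.p.

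Let $h(x)=\phi(z^H(x))$ and $h_t=h(x_t)$. Define
\[
b'_0=a_0,\qquad b'_{t+1}=b'_t-\frac{\eta_t}{\kappa n}\,r_t(h_t+J_tu_t).
\]

\begin{lemma}\label{lem:deloc}
Let $v$ be any vector determined by the inputs, the visiting order and $W_1,\dots,W_H$. Uniformly in $t\le T$ and $i\le n+1$,
\[
|\ip{v}{b_t}|+|\ip{v}{U_tx_i}|\prec\|v\|/\sqrt m,\qquad \|b_t'-b_t\|\prec N/\sqrt n .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:eff},
\[
b_{t+1}=b_t+\frac1n\sum_{t'<t}\chi_{tt'}J_tJ_{t'}^\top b_{t'},\qquad \chi_{tt'}=\frac{\eta_t\eta_{t'}}{\kappa}\,\E[r_tr_{t'}]\,\sG_{tt'} .
\]
Cauchy--Schwarz gives $\sum_{t'}|\chi_{tt'}|\le C\|\mathrm{Cov}(r)\|\|\sG\|\le C$. Iterating, we express $b_t$ as a linear combination of vectors $Qa_0$, where $Q$ is a product of $k\ge0$ factors $J_iJ_{i'}^\top$. The coefficients of order $k$ have absolute sum at most $C^k/k!$.

The coefficients depend on $a_0$, but the products do not. Each $\ip{v}{Qa_0}$ is Gaussian with variance at most $C^k\|v\|^2/m$, and there are at most $n^{2k}$ products of order $k$. So w.o.p., for all $k$ and $Q$,
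\[
|\ip{v}{Qa_0}|\le C^k\sqrt{k+1}\,\|v\|\log n/\sqrt m .
\]
Summing over $k$ bounds $\ip{v}{b_t}$.

Next, $\ip{v}{U_tx_i}=-\sum_{t'<t}\eta_{t'}r_{t'}\ip{x_{t'}}{x_i}\ip{J_{t'}v}{b_{t'}}$. The coefficient vector of $r$ has norm $\prec\|v\|/\sqrt m$, so (F4) applies.

Finally, $n(b'_t-b_t)$ is the sum of a linear form in $r$ and a centered quadratic form in $r$. The coefficients of the first have norm $O(N)$, and those of the second have norm $O(|\sG_{t't''}|)$. Its second moment is therefore at most $C(nN^2+\|\sG\|_F^2)\le CnN^2$. Apply (F4) again.
\end{proof}

Tildes will denote quantities of the true algorithm. Thus $\tilde U_t=W_1(t)-W_1$, the readout is $\tilde a_t$, and the residual is $\tilde r_t$. The last hidden layer is $\tilde h_t(x)$, its Jacobian with respect to $z^1$ is $\tilde J_t(x)$, and the network is $f_t$. We omit the argument when $x=x_t$.

\begin{lemma}\label{lem:compare}
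At a uniformly random step $t$ of the last epoch, the quantities
\[
\frac1n\sum_{i\le n}(f_t-f_t^{\rm eff})^2(x_i),\qquad \E_x(f_t-f_t^{\rm eff})^2(x),\qquad \mathcal S(f_t)-\frac1n\sum_{i\le n}\|v_i(b_t)\|^2
\]
tend to zero in probability.
\end{lemma}

\begin{proof}
Put $\epsilon=N^{-1/5}$ and
\[
\delta a_t=\tilde a_t-b_t',\qquad \delta U_t=\tilde U_t-U_t,\qquad
w_t=\eta_t(\tilde r_t\tilde J_t^\top\tilde a_t-r_tJ_t^\top b_t),\qquad \cE_t=\sum_{t'<t}\|w_{t'}\|^2 .
\]
Then $\delta U_t=-\sum_{t'<t}w_{t'}x_{t'}^\top$. So $\|\delta U_t\|^2\le C\cE_t$ and $\delta U_tx_t=-(\sG w)_t$. Let $\beta_t(x)=\|\delta U_tx\|+\epsilon$. Let $t^*$ be the first step at which one of
\begin{equation}\label{eq:boot}
\cE_t\le n\epsilon,\qquad\|\delta a_t\|\le1,\qquad\max_{2\le l\le H}\|W_l(t)-W_l\|\le N^{-3/2}
\end{equation}
fails, with $t^*=T$ if none does. All bounds below hold w.o.p.

\paragraph{Step 1: switching neurons.}
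For $t<t^*$ and $x\in\{x_1,\dots,x_{n+1}\}$, we claim that
\begin{gather}
e_t(x):=\tilde h_t(x)-h(x)-J(x)U_tx\quad\text{satisfies}\quad\|e_t(x)\|\le C\beta_t(x),\label{eq:fwd}\\
\|(\tilde J_t(x)-J(x))^\top b_t\|\prec N^{-1/4}+\epsilon\,\|\delta U_tx\| .\label{eq:bwd}
\end{gather}

The linearized perturbation of $z^l(x)$ is $W_lD^{l-1}\cdots W_2D^1U_tx$. By Lemma~\ref{lem:deloc}, its entries are $\prec m^{-1/2}$. By Lemma~\ref{lem:init}(b), it changes at most $CmN^{-1/2}$ signs. The error in linearizing $\phi$ is supported on these coordinates, so its norm is $\prec N^{-1/4}$. The changes in the intermediate weights add at most $CN^{-3/2}(N+\|\tilde U_tx\|)$. Since each layer is Lipschitz, \eqref{eq:fwd} follows.

The left side of~\eqref{eq:bwd} is always bounded, so we may assume $\|\delta U_tx\|\le N^{1/5}$. Then each $z^l(x)$ has moved by at most $N^{1/4}$, and at most $CmN^{-1/2}$ signs have changed. Replace the factors of $J(x)^\top$ one at a time, leaving the unchanged factors next to $b_t$. Each changed sign matrix then acts on a vector $(D^HW_H\cdots D^{l+1}W_{l+1})^\top b_t$, whose entries are $\prec m^{-1/2}$ by Lemma~\ref{lem:deloc}. Each changed weight matrix costs $CN^{-3/2}$. This proves~\eqref{eq:bwd}.

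\paragraph{Step 2: an energy estimate for the readout.}
The vectors $\tilde h_t$ have norm of order $N$, so a direct Lipschitz bound would lose a factor exponential in $N^2$. We use instead that the large term is dissipative. Write $\tilde r_t-r_t=\iota_t+\ell_t$, where
\[
\iota_t=\ip{\delta a_t}{\tilde h_t},\qquad \ell_t=\ip{b_t'-b_t}{\tilde h_t}+\ip{b_t}{h_t}+\ip{b_t}{e_t}.
\]
For $t<t^*$, equations~\eqref{eq:boot} and~\eqref{eq:fwd} give $\|\tilde h_t\|\le C(N+\beta_t)=o(\sqrt n)$. By Lemma~\ref{lem:deloc} and~\eqref{eq:regime}, $|\ell_t|\le C\beta_t$. Square the recursion
\begin{equation}\label{eq:da}
\delta a_{t+1}=\delta a_t-\frac{\eta_t}{\kappa n}\big((\iota_t+\ell_t)\tilde h_t+r_te_t\big)
\end{equation}
and use Young's inequality. This gives
\[
\kappa n\big(\|\delta a_{t+1}\|^2-\|\delta a_t\|^2\big)\le-\eta_t\iota_t^2+r_t^2\|\delta a_t\|^2+C\beta_t^2 .
\]
Since $\sum r_t^2\le Cn$, Gr\"onwall's inequality yields, for $t\le t^*$,
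\begin{equation}\label{eq:energy}
n\max_{t'\le t}\|\delta a_{t'}\|^2+\sum_{t'<t}\iota_{t'}^2\le C\sum_{t'<t}\beta_{t'}^2 .
\end{equation}

\paragraph{Step 3: closing the estimate.}
We have
\[
w_t/\eta_t=(\iota_t+\ell_t)\tilde J_t^\top\tilde a_t+r_t\tilde J_t^\top(\tilde a_t-b_t)+r_t(\tilde J_t-J_t)^\top b_t .
\]
By~\eqref{eq:bwd} and $|r_t|\prec1$, it follows that $\|w_t\|\le C(|\iota_t|+|r_t|\|\delta a_t\|+\beta_t)$. With~\eqref{eq:energy}, this gives
\[
\cE_t\le C_1\sum_{t'<t}\|(\sG w)_{t'}\|^2+C_1n\epsilon^2\qquad(t\le t^*).
\]
By Lemma~\ref{lem:init}(c), we can divide the run into a bounded number of intervals $\cI$ with $C_1\|\sG_{\cI\cI}\|^2\le1/4$. On an interval that starts at $t_0$,
\[
\cE_t\le2C_1\|\sG\|^2\cE_{t_0}+\tfrac12\cE_t+C_1n\epsilon^2 .
\]
Induction over the intervals gives $\cE_{t^*}\le Cn\epsilon^2$. Up to time $t^*$ we therefore have
\begin{equation}\label{eq:closed}
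\|\delta a_t\|\le C\epsilon,\qquad \|\delta U_t\|^2+\sum_{t'}(\beta_{t'}^2+\iota_{t'}^2)\le Cn\epsilon^2,\qquad \sum_{t'}\tilde r_{t'}^2\le Cn .
\end{equation}
Each intermediate layer has moved by at most $\frac{C\mu}n\sum_t|\tilde r_t|(N+\beta_t)\le C\mu N\le CN^{-2}$. So none of the conditions~\eqref{eq:boot} fails, and $t^*=T$.

\paragraph{Step 4: the outputs.}
For $x\in\{x_1,\dots,x_{n+1}\}$, the decomposition used in Step 2 gives
\begin{equation}\label{eq:out}
\big|f_t(x)-f_t^{\rm eff}(x)-\ip{\delta a_t}{h(x)}\big|\prec\beta_t(x).
\end{equation}
By~\eqref{eq:closed}, the mean square of $\beta_t(x)$ is $O(\epsilon^2)$, both over the training inputs and over the test input. The test inputs for which~\eqref{eq:out} fails have measure $O(n^{-D})$ for every $D$. They are negligible because all terms are at most $n^C\|x\|$.

It remains to bound $\ip{\delta a_t}{h(x)}$. Write $h=\bar h+h^{\rm c}$ with $\bar h=\E_xh(x)$. As a function of a standard Gaussian vector, $h$ is Lipschitz with constant $C\|W_1\|/\sqrt d\le CN^{-5}$. Gaussian concentration gives
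\[
\E_x\ip{v}{h^{\rm c}(x)}^2\le CN^{-10}\|v\|^2,\qquad |\ip{h^{\rm c}(x_i)}{h^{\rm c}(x_{i'})}|\prec N^{-4}\quad(i\ne i').
\]
By Gershgorin's theorem, simultaneously for all $v$,
\begin{equation}\label{eq:gersh}
\sum_{i\le n}\ip{v}{h^{\rm c}(x_i)}^2\prec nN^{-4}\|v\|^2 .
\end{equation}
So only the constant $\ip{\delta a_t}{\bar h}$ matters.

By~\eqref{eq:da}, the path $\delta a_t$ has total variation at most $CN$. Divide the run into $O(N^3)$ intervals, each within one epoch, on which $\delta a_t$ stays within $N^{-2}$ of its initial value. Applying~\eqref{eq:gersh} on each interval gives $\sum_t\ip{\delta a_t}{h^{\rm c}(x_t)}^2\prec n/N$. By~\eqref{eq:fwd} and~\eqref{eq:closed}, $\sum_t\ip{\delta a_t}{h_t}^2\le Cn\epsilon^2$. Hence $\frac1n\sum_t\ip{\delta a_t}{\bar h}^2\to0$. So the constant tends to zero in probability at a random step of the last epoch.

Finally, the layers above the first contribute $O(N^2/n)$ to $\mathcal S(f_t)$. The first contributes $\frac1n\sum_i\|x_i\|^2\|\tilde J_t(x_i)^\top\tilde a_t\|^2$. By~\eqref{eq:bwd}, \eqref{eq:closed} and Lemma~\ref{lem:deloc}, this equals $\frac1n\sum_i\|v_i(b_t)\|^2+o(1)$.
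\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Choose $c_\delta$, then $B$, then $\kappa$, so that $\varepsilon'$ in Lemma~\ref{lem:final} is small in terms of $\delta$. The two squared errors in that lemma are quadratic forms in $\zeta$ with operator norm $O(1/n)$. By (F4), they are within $o(1)$ of their expectations with high probability. For the same reason, $\cL(\ip{\hat\alpha_\tau}{\cdot})=\cR(\tau)+o(1)$, and $\cR(\tau)$ is bounded. By Lemma~\ref{lem:init}(d), $\|v_i(b_t)\|^2=S(2\tau)+O(\varepsilon')$. Lemma~\ref{lem:compare} and the triangle inequality now give all four claims. \qed

\subsection{Proof of Corollary~\ref{cor:risk}}

For $H=1$, equation~\eqref{eq:avg} gives $\varphi_\tau(g)=1/(g+1)$. For $H\ge2$, write $\varphi=\varphi_\tau(G)$. By~\eqref{eq:avg} and Theorem~\ref{thm:ridge},
\begin{equation}\label{eq:sandwich}
(G+C_H(1+\tau)I)^{-1}\preceq\varphi\preceq(G+c_H(1+\tau)I)^{-1}.
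\end{equation}

(a) Direct expansion gives
\[
\cR(\tau)=1-\frac2d\Tr(\varphi X^\top\Sigma\Omega X)+\frac1d\Tr\big(\varphi X^\top\Sigma X\varphi\,(X^\top\Omega X+\varsigma^2I)\big).
\]
All eigenvalues of $\varphi$ are of order $(1+\tau)^{-1}$, and those of $X^\top\Sigma X$ are of order one. The positive semidefinite matrices $X^\top\Sigma\Omega X$ and $X^\top\Omega X$ have traces of order $n$. This proves the formula. Taking $1+\tau$ to be a large multiple of $1+\varsigma^2$ gives $\min\cR\le1-c/(1+\varsigma^2)$, which forces $1+\tau^*\le C(1+\varsigma^2)$. The inequality $\cR(\tau^*)<1$ forces $1+\tau^*\ge c(1+\varsigma^2)$.

(b) Here $\cR(\tau)=1+\frac1d\Tr\big(G(G+\varsigma^2I)\varphi^2-2G\varphi\big)$. Since $\pi_{\tau,g}((0,\tau])=O(\tau)$, equation~\eqref{eq:avg} gives $\varphi_\tau(g)=(g+\lambda(\tau))^{-1}+O(\tau^2)$. Hence
\[
\cR'(0)=\frac{2\lambda'(0)\,(\lambda(0)-\varsigma^2)}{d}\,\Tr\big(G(G+\lambda(0)I)^{-3}\big).
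\]

(c) Let $X_1$ and $X_2$ be the components of $X$ in $\ran\Pi_1$ and in its orthogonal complement, and let $G_2=X_2^\top X_2$. For small $\theta$, the eigenvalues of $X_1X_1^\top$ are of order $1/\theta$ and those of $G_2$ are of order one, with constants depending only on $\rho$. We have
\[
\cR(\tau)=\frac{\|I-X_1\varphi X_1^\top\|_F^2}{\theta d}+\frac{\|X_2\varphi X_1^\top\|_F^2}{(1-\theta)d}
+\frac{\varsigma^2\|X_1\varphi\|_F^2}{2\theta d}+\frac{\varsigma^2\|X_2\varphi\|_F^2}{2(1-\theta)d}.
\]
By~\eqref{eq:sandwich} and the Woodbury identity,
\[
0\preceq I-X_1\varphi X_1^\top\preceq\big(I+X_1(G_2+C_H(1+\tau)I)^{-1}X_1^\top\big)^{-1}\preceq C\theta(1+\tau)I .
\]
The matrix $G^{-1}X_1^\top=G_2^{-1}X_1^\top(I+X_1G_2^{-1}X_1^\top)^{-1}$ has norm $O(\sqrt\theta)$ and rank at most $\theta d$. Since $\varphi^2\preceq G^{-2}$, it follows that $\|\varphi X_1^\top\|_F^2\le C\theta^2d$. All but $\theta d$ eigenvalues of $G$ are at most $\|G_2\|$, so $\|X_2\varphi\|_F^2\asymp n/(1+\tau)^2$. Altogether,
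\[
\frac{c\varsigma^2}{(1+\tau)^2}\le\cR(\tau)\le C\Big(\theta^2(1+\tau)^2+\varsigma^2\theta+\frac{\varsigma^2}{(1+\tau)^2}\Big).
\]
This gives the first two claims, and the third follows from (a). For $H=1$ we have $\varphi=(G+I)^{-1}$, so $\|X_2\varphi\|_F^2\asymp n$ and $\cR\ge c\varsigma^2$. \qed

\begin{thebibliography}{99}\small

\bibitem[Adler(1981)]{adler1981} S.~L. Adler. Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions. \emph{Physical Review D}, 23, 1981.

\bibitem[Ali et~al.(2019)]{ali2019} A.~Ali, J.~Z. Kolter and R.~J. Tibshirani. A continuous-time view of early stopping for least squares regression. \emph{AISTATS}, 2019.

\bibitem[Andriushchenko et~al.(2023)]{andriushchenko2023} M.~Andriushchenko, A.~Varre, L.~Pillaud-Vivien and N.~Flammarion. SGD with large step sizes learns sparse features. \emph{ICML}, 2023.

\bibitem[Balduzzi et~al.(2017)]{balduzzi2017} D.~Balduzzi et~al. The shattered gradients problem: If resnets are the answer, then what is the question? \emph{ICML}, 2017.

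\bibitem[Bingham et~al.(1987)]{bingham1987} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem[Blanc et~al.(2020)]{blanc2020} G.~Blanc, N.~Gupta, G.~Valiant and P.~Valiant. Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process. \emph{COLT}, 2020.

\bibitem[Chizat et~al.(2019)]{chizat2019} L.~Chizat, E.~Oyallon and F.~Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.

\bibitem[Cho and Saul(2009)]{cho2009} Y.~Cho and L.~Saul. Kernel methods for deep learning. \emph{NeurIPS}, 2009.

\bibitem[Damian et~al.(2021)]{damian2021} A.~Damian, T.~Ma and J.~D. Lee. Label noise SGD provably prefers flat global minimizers. \emph{NeurIPS}, 2021.

\bibitem[El~Karoui(2010)]{elkaroui2010} N.~El~Karoui. The spectrum of kernel random matrices. \emph{Annals of Statistics}, 38, 2010.

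\bibitem[Fan and Wang(2026)]{fan2026} Z.~Fan and L.~Wang. High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093, 2026.

\bibitem[Gatmiry et~al.(2024)]{gatmiry2024} K.~Gatmiry, Z.~Li, S.~J. Reddi and S.~Jegelka. Simplicity bias via global convergence of sharpness minimization. arXiv:2410.16401, 2024.

\bibitem[HaoChen et~al.(2021)]{haochen2021} J.~Z. HaoChen, C.~Wei, J.~D. Lee and T.~Ma. Shape matters: Understanding the implicit bias of the noise covariance. \emph{COLT}, 2021.

\bibitem[Horn and Johnson(1991)]{horn1991} R.~A. Horn and C.~R. Johnson. \emph{Topics in Matrix Analysis}. Cambridge University Press, 1991.

\bibitem[Huang et~al.(2025)]{huang2025} W.~Huang et~al. How does label noise gradient descent improve generalization in the low SNR regime? \emph{NeurIPS}, 2025.

\bibitem[Li et~al.(2019)]{li2019} Y.~Li, C.~Wei and T.~Ma. Towards explaining the regularization effect of initial large learning rate in training neural networks. \emph{NeurIPS}, 2019.

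\bibitem[Li et~al.(2022)]{li2022} Z.~Li, T.~Wang and S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. \emph{ICLR}, 2022.

\bibitem[Li et~al.(2026)]{li2026} B.~Li, Z.~Wang, F.~Chen, S.~Zhao, R.~Zheng and L.~Wu. Optimal learning rate schedules under functional scaling laws: Power decay and warmup-stable-decay. arXiv:2602.06797, 2026.

\bibitem[Mingo and Speicher(2017)]{mingo2017} J.~A. Mingo and R.~Speicher. \emph{Free Probability and Random Matrices}. Springer, 2017.

\bibitem[Montanari and Zhong(2022)]{montanari2022} A.~Montanari and Y.~Zhong. The interpolation phase transition in neural networks: Memorization and generalization under lazy training. \emph{Annals of Statistics}, 50, 2022.

\bibitem[Paquette et~al.(2022)]{paquette2022} C.~Paquette, E.~Paquette, B.~Adlam and J.~Pennington. Homogenization of SGD in high-dimensions: Exact dynamics and generalization properties. arXiv:2205.07069, 2022.

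\bibitem[Ren et~al.(2024)]{ren2024} Y.~Ren, C.~Ma and L.~Ying. Understanding the generalization benefits of late learning rate decay. \emph{AISTATS}, 2024. arXiv:2401.11600.

\bibitem[Takakura and Suzuki(2024)]{takakura2024} S.~Takakura and T.~Suzuki. Mean-field analysis on two-layer neural networks from a kernel perspective. \emph{ICML}, 2024.

\bibitem[Vershynin(2018)]{vershynin2018} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wen et~al.(2023)]{wen2023} K.~Wen, Z.~Li and T.~Ma. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. \emph{NeurIPS}, 2023.

\bibitem[Yang(2020)]{yang2020} G.~Yang. Tensor programs III: Neural matrix laws. arXiv:2009.10685, 2020.

\bibitem[Zhang et~al.(2026)]{zhang2026} T.~Zhang, Z.~Zhou, M.~Wang, A.~Han, W.~Huang, T.~Suzuki and J.~Yan. On the learning dynamics of two-layer linear networks with label noise SGD. arXiv:2603.10397, 2026.

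\end{thebibliography}

\end{document}
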